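# Õ(√n) reduced Newton systems suffice for strictly convex bound constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

*Abstract.* Active set Newton methods use the Hessian through products with vectors and linear systems with its principal submatrices. We give a randomized algorithm that approximates the minimizer of a strictly convex quadratic function on $[-1,1]^n$ to within $\varepsilon$ using $\sqrt n\,\log^{O(1)}(2n\kappa/\varepsilon)$ such operations in expectation. Here the eigenvalues of the Hessian are known to lie in $[1,\kappa]$. Up to logarithmic factors, this is the bound of interior point methods, which require systems with diagonally shifted Hessians. The active set is then identified without strict complementarity, and the result extends to support vector machines with positive definite kernels. Only operations involving the Hessian are counted, and all other computations are assumed to be exact.

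*Keywords*: active set, bound constraints, Newton method, query complexity, strict complementarity

*MSC 2020*: 90C20, 90C06, 90C60

## 1. Introduction

We consider the quadratic program
$$\min_{l\le x\le u} f(x)=\tfrac12x^\top Qx+c^\top x,\tag{1.1}$$
where $Q$ is symmetric positive definite of order $n$ and the bounds $l<u$ are finite. This is the model problem of bound constrained optimization and the subproblem of many Newton methods.

An active set method splits the indices into a working set $A$ and a free set $F$. It prescribes the variables in $A$ and obtains the others from a *reduced Newton system* with matrix $Q_{FF}$. If one index changes at a time, at least of order $n$ systems may be needed. For this reason Sun, He, Wang and Zhou [20] estimate the whole active set at each iteration, using the identification function of [6]. The methods of [7], [8], [13] also change many indices at once. Their convergence theory does not show that this brings the worst-case number of systems below order $n$ on ill-conditioned problems.

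Recent results on particular methods are negative. Iteration counts of primal-dual active set strategies can grow without bound under mesh refinement [16], and the Lawson–Hanson method can take exponentially many steps [4].

Interior point methods need only $O(\sqrt n)$ iterations per digit of accuracy [12]. Their matrices, however, have the form $Q+D$ with a varying positive diagonal $D$. Reduced systems correspond only to the limits $D_{ii}\in\{0,\infty\}$. With reduced systems and matrix-vector products alone, the evident bounds are $n$, by reading $Q$, and about $\sqrt\kappa$, by accelerated gradient projection. We know of no published bound that is sublinear in $n$ and polylogarithmic in the condition number $\kappa$ and the accuracy.

In this paper we prove the bound $\sqrt n\,\log^{O(1)}(2n\kappa/\varepsilon)$ for a randomized algorithm (Theorem 6.1). The algorithm has the linear algebra of an active set method. Its outer iterates follow a perturbed central path, and the variables of a working set are held at prescribed values that need not be bounds. The proof has three parts.

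First, we construct a random working set whose tableau has small nuclear norm under all diagonal scalings simultaneously. The construction is a discrete form of stochastic localization [5], which was applied to determinantal sampling in [1]. Determinantal blocks were studied in [14], bases of large volume serve as preconditioners in [17], and determinants are related to factorization norms in [11]. The new point is that the path of the random process supplies a factorization of the tableau.

Second, we show that a system with matrix $Q+D$ costs only about $\sqrt n$ reduced systems. This makes the construction affordable. The recursion uses sampling in the manner of [19].

Third, we show that halving the barrier parameter costs, up to logarithms, no more than this bound for one shifted system. We use an extragradient method [15], [18]. Two of its ideas are due to Karmarkar, O'Carroll and Sidford [9], [10], who reach the exponent $2/3$ for matrix games. They improve a low-rank model when a step fails, and they regularize about several earlier points. Our nuclear norm bound and a determinant argument give the exponent $1/2$.

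Section 2 fixes the model and Section 3 states the algorithm. Section 4 treats its convergence and Section 5 the working sets. Section 6 proves the main theorem and its consequences.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_*$ is the sum of the singular values. The $e_i$ are the unit vectors. The complement of $F$ is always $A$, and $E_A$ is the coordinate projector onto $A$. The vector $\sigma=\sigma(F)$ equals $1$ on $F$ and $-1$ on $A$. All constants hidden in $O(\cdot)$ are absolute.

## 2. Problem formulation and preliminaries

**Assumption 1.** The feasible set is $\Omega=[-1,1]^n$ and $I\preceq Q\preceq\kappa I$. The number $\kappa$ and the vector $c$ are known.

Given bounds on the spectrum, scaling brings (1.1) to this form. It multiplies $\kappa$ by at most the squared ratio of the longest side of the box to the shortest. We may also truncate each $c_i$ to $[-2\kappa n,2\kappa n]$. For a truncated index, $\nabla_if$ keeps the sign of $c_i$ throughout $\Omega$, so the solution $\bar x$ is unchanged.

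**Assumption 2.** The real matrix $Q$ is accessible only through *queries*. A query specifies $F$, $s_F$ and $x_A$, and returns the pair $(x,s)$ with $s=Qx$ that has these components. All other computations are exact and are not counted.

A query amounts to one system with $Q_{FF}$ and at most two products with $Q$. The linear map $(s_F,x_A)\mapsto(x_F,s_A)$ is the *tableau* $M=M_F(Q)$. It has the form
$$M=S+B-B^\top,\qquad S=\operatorname{diag}\big(Q_{FF}^{-1},\;Q_{AA}-Q_{AF}Q_{FF}^{-1}Q_{FA}\big)\succ0,\tag{2.1}$$
where the only nonzero block of $B$ is $B_{AF}=Q_{AF}Q_{FF}^{-1}$. Products with $S$, $B$ and $B^\top$ cost $O(1)$ queries. We need three more facts about tableaux.

*Scaling.* For a nonsingular diagonal $R$, a query to $RQR$ is a query to $Q$. For $h\in\mathbb R^n$ put $Q_h=\operatorname{diag}(e^{h_i})\,Q\operatorname{diag}(e^{h_i})$. Then
$$M_F(Q_h)=T^{1/2}M_F(Q)T^{1/2},\qquad T=\operatorname{diag}(e^{-2\sigma_ih_i}).\tag{2.2}$$

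*Elimination.* Fix an index set $N$, and impose $s_{F\setminus N}=0$ and $x_{A\setminus N}=0$. Then $s_N=Q'x_N$, where $Q'$ is a Schur complement in a principal submatrix of $Q$. Its eigenvalues lie between the extreme eigenvalues of $Q$. A query to $Q'$ is a query to $Q$, and $M_{NN}=M_{F\cap N}(Q')$.

*Resolvent.* Let $P=(I+Q)^{-1}$. The equation $(I+M)z=v$ says that $x+s=v$, that is, $x=Pv$. Hence
$$K:=(I+M^{-1})^{-1}=\operatorname{diag}(\sigma)(P-E_A),\qquad \|K\|\le1.\tag{2.3}$$
Row $i$ and column $i$ of $K$ have the same norm $\nu_i$. Since $0\prec P\prec I$,
$$\nu_i^2=\|Pe_i\|^2\le P_{ii}\quad(i\in F),\qquad \nu_i^2=\|(I-P)e_i\|^2\le1-P_{ii}\quad(i\in A).\tag{2.4}$$

Throughout, $L$ is an integer exceeding a sufficiently large absolute constant. We call $Q$ *$L$-bounded* if $n\le e^L$ and its eigenvalues lie in $[e^{-L},e^L]$. Its tableaux then have norm at most $e^{3L}$. A *resolvent problem with parameter $L$* asks, for such a $Q$ and a vector $v$, for an $x$ with $\|x-Pv\|\le e^{-L}\|v\|$.

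**Lemma 2.1.** *Given $F$ and $\beta\ge1$ with $\|M_F(Q)\|_*\le\beta n$, a resolvent problem can be solved with $O(\beta L\sqrt n)$ queries.*

Proof. By (2.1), the singular values of $I+M$ are at least $1$. At most $\sqrt n$ of them exceed $1+\beta\sqrt n$. Apply conjugate gradients to the normal equations of $(I+M)z=v$. As in [2], compare with the product of a Chebyshev polynomial for $[1,(1+\beta\sqrt n)^2]$ and the factors $1-t/\lambda$ for the larger eigenvalues $\lambda$ of the normal matrix. These factors are at most $1$ in modulus on that interval. Thus $O(\beta L\sqrt n)$ iterations reduce the residual to $e^{-L}\|v\|$. The residual equals $(I+Q)x-v$, and $\|P\|\le1$. □

Finally, let $\phi$ be the even function with $\phi(0)=0$ and $\phi''(t)=1/(1+|t|)$. Put $D_\phi(t,t')=\phi(t)-\phi(t')-\phi'(t')(t-t')$ and $\chi(t)=\sqrt{1+|t|}$. Taylor's formula gives
$$(\chi(t)-\chi(t'))^2\le\frac{(t-t')^2}{\max\{\chi(t)^2,\chi(t')^2\}}\le2D_\phi(t,t').\tag{2.5}$$

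## 3. Framework of the new algorithm

In 3.1 and 3.2, $Q$ is any $L$-bounded matrix and $c$ is any known vector.

### 3.1. The choice of the working set

Put
$$P(h)=(I+Q_h)^{-1},\qquad p_i(h)=P(h)_{ii},\qquad m_i(h)=1-2p_i(h).$$
Let $\delta=1/(C_1L)$, where $C_1$ is a large absolute integer, and let $k_0=28L/\delta^2=O(L^3)$.

An *estimate at $h$* consists of numbers $\tilde m_i\in[-1,1]$ and $\nu_i^\pm\ge0$. It is *correct* if, for all $i$,
$$|\tilde m_i-m_i(h)|\le\delta,\qquad \|P(h)e_i\|+e^{-5L}\le\nu_i^+\le2\|P(h)e_i\|+e^{-4L},\tag{3.1}$$
and $\nu_i^-$ satisfies the same inequalities with $I-P(h)$ in place of $P(h)$.

For $\|h\|_\infty\le2L$ we obtain an estimate as follows. Draw $O(L/\delta^2)=O(L^3)$ standard Gaussian vectors $\zeta$. Form the sample means of $\zeta_i(P(h)\zeta)_i$, and the root mean squares of $(P(h)\zeta)_i$ and $(\zeta-P(h)\zeta)_i$. By Bernstein's inequality, except with probability $e^{-L}$, these give every $p_i$ to within $\delta/4$ and every column norm to within ten percent, and all $\|\zeta\|\le e^L$.

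The products are computed as resolvent problems for $Q_h$ with parameter $6L$, so their errors are at most $e^{-5L}$. Truncating the values obtained for $m_i$ to $[-1,1]$, and replacing each computed norm $\hat\nu$ by $\frac32(\hat\nu+2e^{-5L})$, then gives a correct estimate.

**Algorithm 3.1 (working set)**

*Step 0.* Choose an integer $H\in[1,L]$. Set $h^0=0$ and $k=0$.

*Step 1.* Compute an estimate $\tilde m_i$, $\nu_i^{\pm,k}$ at $h^k$. If $k=2k_0$, go to Step 3.

*Step 2.* Call $i$ *moving* if $k<k_0$ and $|h_i^k|<H$, or if $k\ge k_0$ and $|h_i^k|<2L$. Independently for each moving $i$, set $h_i^{k+1}=h_i^k\pm\delta$ with probabilities $(1\pm\delta\tilde m_i)/2$. Keep the other components. Increase $k$ by one and go to Step 1.

*Step 3.* Return $F=\{i:h_i^{2k_0}>0\}$ and
$$\omega_i=1+3\sum_{k=0}^{2k_0}\Big(e^{2h_i^k}(\nu_i^{+,k})^2+e^{-2h_i^k}(\nu_i^{-,k})^2\Big).$$

We shall see that, with high probability,
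$$\|V^{1/2}M_F(Q)V^{1/2}\|_*\le\sum_i\omega_iV_{ii}\quad\text{for every diagonal }V\succeq0.\tag{3.2}$$

### 3.2. The iteration on a fixed working set

Consider the system
$$s=Qx+c,\qquad s_i=-\gamma_i(x_i)\quad(i=1,\dots,n),\tag{3.3}$$
where each $\gamma_i$ is a piecewise smooth increasing bijection of $\mathbb R$. It is the optimality condition of a strongly convex problem, so it has a unique solution $(x^*,s^*)$. We measure errors by
$$\mathcal E_i(x)=(x_i-x_i^*)(\gamma_i(x_i)-\gamma_i(x_i^*)),\qquad \mathcal E=\sum_i\mathcal E_i.$$

**Assumption 3.** The functions $\gamma_i-L^{-2}\phi'$ and $\gamma_i^{-1}-L^{-2}\phi'$ are nondecreasing, and $\|x^*\|_1+\|s^*\|_1+\mathcal E(0)\le Ln$.

This assumption will be verified for every system that we use.

Given $F$, write (3.3) in the variable $z=(s_F,x_A)$ as
$$G(z):=Mz+q+g(z)=0.$$
Here $q=E_Ac-ME_Fc$, while $g_i(t)=\gamma_i(t)$ on $A$ and $g_i(t)=-\gamma_i^{-1}(-t)$ on $F$. We identify any $z$ with the unique $x$ for which $z=(-\gamma_F(x),x_A)$, and write $\mathcal E(z)=\mathcal E(x)$. By (2.1) and Assumption 3,
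$$G(z)^\top(z-z^*)\ge\mathcal E(z),\qquad \mathcal E_i(z)\ge L^{-2}D_\phi(z_i^*,z_i).\tag{3.4}$$
Both inequalities hold for every $F$.

Given $\omega$, put $\Psi(z)=\sum_i\omega_i\phi(z_i)$ and $D(z,z')=\sum_i\omega_iD_\phi(z_i,z_i')$. Let $\pi_0,\dots,\pi_{2L}$ be proportional to $2^{-j}$ with sum $1$, so that $2^{-j-1}\le\pi_j\le2^{-j}$.

We keep residual matrices $\tilde S$ and $\tilde B$. The differences $S-\tilde S$ and $B-\tilde B$ are known explicitly, and so is the model
$$\hat M=M-(\tilde S+\tilde B-\tilde B^\top).$$

**Algorithm 3.2 (one round)**

*Step 0.* Given $x^0$, obtain $F$ and $\omega$ from a new run of Algorithm 3.1. Let $z^k$ correspond to $x^0$ for all $k\le0$. Set $\tilde S=S$, $\tilde B=B$, $\bar\tau=n^{-1/2}$, $\Delta=\sqrt n/432$ and $k=1$.

*Step 1.* Define $y$ by $\nabla\Psi(y)=\sum_j\pi_j\nabla\Psi(z^{k-2^j})$.

*Step 2.* Let $w(\tau)$ solve
$$\nabla\Psi(w)-\nabla\Psi(y)+\tau\big(My+\hat M(w-y)+q+g(w)\big)=0.\tag{3.5}$$
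If $D(w(\bar\tau),y)\le\Delta$, take $\tau=\bar\tau$. Otherwise take $\tau\in(0,\bar\tau)$ with $D(w(\tau),y)=\Delta$. Put $w=w(\tau)$ and $\eta=(M-\hat M)(w-y)$. Define $z(\theta)$ by $\nabla\Psi(z(\theta))=\nabla\Psi(w)-\theta\tau\eta$.

*Step 3.* If $\tau\eta^\top(w-z(1))\le\frac12D(w,y)$, go to Step 4. Otherwise *reject* the trial and choose $\theta\in(0,1)$ with
$$\theta\tau\eta^\top(w-z(\theta))=\tfrac12D(w,y).$$
Put $d=w-y$ and $d'=w-z(\theta)$. Among the triples
$$(X,v',v)=(\tilde S,d,d),\ (\tilde S,d',d'),\ (\tilde B,d',d),\ (\tilde B,d,d'),$$
choose one whose *pivot* $v'^\top Xv$ has the largest modulus. Replace $X$ by $X-Xvv'^\top X/(v'^\top Xv)$ and go to Step 2.

*Step 4.* *Accept* $w^k=w$, $z^k=z(1)$ and $\tau_k=\tau$. If $\tau_1+\dots+\tau_k<L^{16}$, increase $k$ by one and go to Step 1. Otherwise return one of the points $w^j$, chosen with probability proportional to $\tau_j$.

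The update in Step 3 is Wedderburn's rank reduction [3]. It keeps $\tilde S$ and $S-\tilde S$ positive semidefinite, so $\hat M$ is monotone. The left side of (3.5) is therefore continuous, strictly monotone and coercive, with coercivity uniform for $\tau\in[0,\bar\tau]$. Hence $w(\tau)$ exists, is unique and is continuous, with $w(0)=y$.

The numbers $\tau$ and $\theta$ now exist by the intermediate value theorem. A rejected trial has $w\ne y$, since otherwise $\eta=0$. Each trial costs $O(1)$ queries, and
$$\theta\tau\eta^\top(w-z(\theta))=D(w,z(\theta))+D(z(\theta),w).\tag{3.6}$$

### 3.3. The outer iteration

We return to (1.1). For $x$ in the interior of $\Omega$ and $\mu>0$, put
$$t_i=-\frac{\nabla_if(x)}\mu-\frac1{1-x_i}+\frac1{1+x_i},\qquad \varrho_i(x,\mu)=|t_i|-t_ix_i\ge0.$$
Call $x$ *$\mu$-centered* if it is interior and $\sum_i\varrho_i(x,\mu)\le n$.

Let $r_i=1-|x_i|$ and $b_i=(1+|x_i|)/r_i\ge1$. Let $R$ be diagonal, with $R_{ii}=r_i$ if $x_i\ge0$ and $R_{ii}=-r_i$ otherwise. Then $x+R\xi\in\Omega$ means $-b_i\le\xi_i\le1$. With $a=10^{-3}$ and $\alpha=a/(2L)$, define
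$$\Lambda(v)=\frac1{2\max\{v,a\}}+e^{(2a-v)/\alpha},\qquad \gamma_i(\xi_i)=\Lambda(1-\xi_i)-\Lambda(b_i+\xi_i)+a+\alpha\phi'(\xi_i).$$
The next iterate is determined by
$$\mu^{-1}R\nabla f(x+R\xi)+\gamma(\xi)=0.\tag{3.7}$$
This is a system (3.3) with matrix $RQR/\mu$.

**Algorithm 3.3**

*Step 0.* Given $\varepsilon\in(0,1)$, put $\ell=\log(2n\kappa/\varepsilon)$ and $L=\lceil C_2\ell\rceil$. Set $x=0$ and $\mu=2\kappa n$.

*Step 1.* If $2n\mu\le\varepsilon^2$, return $x$.

*Step 2.* Apply $11L$ successive rounds of Algorithm 3.2 to (3.7), starting from $0$. Call the result $\xi$.

*Step 3.* If $x+R\xi$ is $(\mu/2)$-centered, replace $(x,\mu)$ by $(x+R\xi,\mu/2)$ and go to Step 1. Otherwise restart from Step 0.

We also restart whenever an attempt has used $L^{C_3}\sqrt n$ queries. Here $C_2$ and $C_3$ are large absolute constants.

## 4. Global convergence analysis

**Lemma 4.1.** *Let Assumption 1 hold, let $n\le e^L$, and let $x$ be $\mu$-centered. Then $\|x-\bar x\|^2\le2n\mu$, and (3.7) satisfies Assumption 3. Its solution $\xi$ satisfies*
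$$-b_i+a<\xi_i<1-a,\qquad \sum_i\varrho_i(x+R\xi,\mu/2)\le n/2.$$

Proof. For $x'\in\Omega$, the definition of $t_i$ gives $-\nabla_if(x)(x_i'-x_i)\le\mu(1+\varrho_i)$. Hence $\|x-\bar x\|^2\le\nabla f(x)^\top(x-\bar x)\le2n\mu$.

By symmetry assume $x\ge0$, and omit the index $i$. Let $W^+$ and $W^-$ be the exponential terms of $\Lambda(1-\xi)$ and $\Lambda(b+\xi)$. We have $\Lambda(v)\le2$ for $v\ge\frac12$ and $\Lambda(v)\le1/v$ for $v\ge1$. Therefore
$$\gamma\ge W^+-1\quad(\xi\ge0),\qquad \gamma\le\frac1{1+|\xi|}+a-W^-\quad(\xi\le0).\tag{4.1}$$
Moreover, $W^++W^-\le|\gamma|+3$ for all $\xi$, and $|\gamma|\le3$ for $|\xi|\le\frac12$. Wherever the derivative exists,
$$\frac\alpha{1+|\xi|}\le\gamma'\le a^{-2}+\alpha+\frac{|\gamma|+3}\alpha\le L^2(1+|\gamma|).$$
This proves the monotonicity conditions of Assumption 3.

Put $\bar\gamma=-r\nabla_if(x)/\mu=1-1/b+rt$. Note that $\varrho=(rt)_++b(rt)_-\le n$. We claim that, for every real $\xi$,
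$$\xi(\gamma-\bar\gamma)\ge\tfrac12|\xi|(1+|\gamma|)-4-\varrho.\tag{4.2}$$

- If $0\le\xi\le1$, this follows from $\gamma\ge|\gamma|-2$ and $\xi\bar\gamma\le1+\varrho$.
- If $-b\le\xi\le0$, then $-\xi\bar\gamma\ge|\xi|-1-\varrho$, and (4.1) gives $\xi\gamma\ge|\xi\gamma|-2-2a|\xi|$.
- Otherwise $\gamma$ has the sign of $\xi$ and $|\gamma|\ge e^{4L}-2\ge2n+3$, while $|\bar\gamma|\le n+1$.

At the solution of (3.7), the left sides of (4.2) sum to $-\xi^\top RQR\xi/\mu\le0$. Thus
$$\sum_i|\xi_i|(1+|\gamma_i|)\le10n,\qquad \sum_i|\gamma_i|\le23n.\tag{4.3}$$
Together with $|\gamma_i(0)|\le3$, this gives the remaining condition of Assumption 3.

By (4.3), $W^\pm\le26n<e^{a/\alpha}$, so $1-\xi>a$ and $b+\xi>a$. Also $0\le a+\alpha\phi'(\xi)\le2a$. The value $t'$ of $t$ at $(x+R\xi,\mu/2)$ therefore satisfies
$$rt'/2=W^+-W^-+a+\alpha\phi'(\xi).$$
Using $ve^{(2a-v)/\alpha}\le2ae^{(2a-v)/\alpha}+\alpha$, we obtain
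$$\varrho(x+R\xi,\mu/2)\le2\big[(W^++2a)(1-\xi)+W^-(b+\xi)\big]\le4a(|\gamma|+|\xi|+5).$$
The sum over $i$ is at most $152an<n/2$. □

The next lemma is the reason for using all dyadic lags in Step 1 of Algorithm 3.2.

**Lemma 4.2.** *Let $u_k$, $k\le\bar k$, be real numbers with $u_k=u_0$ for $k\le0$. If $\bar k\le2^J$, then*
$$\max_k(u_k-u_0)^2\le(J+1)\sum_{j=0}^J2^{-j}\sum_{k=1}^{\bar k}(u_k-u_{k-2^j})^2.$$

Proof. Fix $k$, and let $U_j$ be the mean of $u_t$ over $k-2^j<t\le k$. The mean of $u_t-u_{t-2^j}$ over this window is $2(U_j-U_{j+1})$ for $j<J$, and is $U_J-u_0$ for $j=J$. Its square is at most the $j$th term of the sum. Apply the Cauchy–Schwarz inequality to $u_k-u_0=\sum_{j<J}(U_j-U_{j+1})+(U_J-u_0)$. □

**Lemma 4.3.** *Let $Q$ be $L$-bounded, let Assumption 3 hold, and let $\mathcal E(x^0)\le Ln$. Suppose that the output of Step 0 of Algorithm 3.2 satisfies (3.2) and*
$$\sum_i\omega_i\mathcal E_i(x^0)\le L^8\mathcal E(x^0),\qquad \sum_i\omega_i(1+|x_i^*|+|s_i^*|)\le L^{10}n.\tag{4.4}$$
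*Then Steps 1–4 use $O(L^{16}\sqrt n)$ queries. With probability at least $1-L^{-4}$, the returned point has error $\mathcal E\le\mathcal E(x^0)/2$.*

Proof. *Accepted steps.* Put $D_0=D(z^*,z^0)$. By (3.4) and (4.4), $D_0\le L^{10}\mathcal E(x^0)\le L^{11}n$.

Put $\Gamma_k=\sum_j\pi_jD(w^k,z^{k-2^j})$. Since $D(w,y)$ is a convex function of $\nabla\Psi(y)$, we have $D(w^k,y)\le\Gamma_k$. The acceptance test and (3.6) then give $D(w^k,z^k)\le\Gamma_k/2$.

By construction, $\tau_kG(w^k)=\nabla\Psi(y)-\nabla\Psi(z^k)$. We use the identity
$$(\nabla\Psi(z')-\nabla\Psi(z))^\top(w-z^*)=D(z^*,z')-D(z^*,z)+D(w,z)-D(w,z')$$
with $z'=z^{k-2^j}$ and average over $j$. With (3.4) this gives
$$\tau_k\mathcal E(w^k)+\tfrac12\Gamma_k\le\sum_j\pi_j\big(D(z^*,z^{k-2^j})-D(z^*,z^k)\big).$$
On summing over $k$, the $j$th term contributes at most $\pi_j2^jD_0\le D_0$. Hence
$$\sum_k\tau_k\mathcal E(w^k)+\tfrac12\sum_k\Gamma_k\le(2L+1)D_0.\tag{4.5}$$

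At most $L^{16}\sqrt n+1$ accepted steps have $\tau_k=\bar\tau$. The others have $\Gamma_k\ge\Delta$, so there are $O(L^{12}\sqrt n)$ of them. In particular, there are fewer than $2^{2L}$ accepted steps.

*A bound for the whole trajectory.* By (2.5) and the triangle inequality through $w^k$,
$$\sum_j\pi_j\sum_i\omega_i\big(\chi(z_i^k)-\chi(z_i^{k-2^j})\big)^2\le6\Gamma_k.$$
Also $\sum_i\omega_i\chi(z_i^0)^2\le2\sum_i\omega_i\chi(z_i^*)^2+4D_0$. Apply Lemma 4.2 to each coordinate and use (4.5). This yields
$$\Xi:=\sum_i\omega_i\max_k\chi(z_i^k)^2=O(L^{13}n).\tag{4.6}$$

*Rejected trials.* Consider the first $m$ rejections. Let $u_i$ be the largest value of $\chi^2$ at the $i$th coordinates of their points $y$, $w$ and $z(\theta)$. Each $y_i$ lies between $i$th coordinates of earlier iterates. Moreover, $D(w,y)\le\Delta$ and $D(w,z(\theta))\le\Delta/2$. Thus (2.5) gives
$$\sum_iu_i\le\sum_i\omega_iu_i\le3\Xi+9m\Delta.$$

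Let $V=\operatorname{diag}(u_i/\omega_i)$. Since $S=(M+M^\top)/2$ and $B=E_AME_F$, property (3.2) implies
$$\|V^{1/2}XV^{1/2}\|_*\le3\Xi+9m\Delta\qquad(X=S,B).\tag{4.7}$$

In each rejection divide $d$ and $d'$ by $\sqrt{2D(w,y)}$. This does not change the update. By (2.5) and the choice of $\theta$, the normalized vectors satisfy
$$\|V^{-1/2}d\|\le1,\qquad \|V^{-1/2}d'\|\le1,\qquad d'^\top(\tilde S+\tilde B-\tilde B^\top)d\ge\frac1{4\bar\tau}.$$
Since $\tilde S\succeq0$, we have $|d'^\top\tilde Sd|\le\max\{d^\top\tilde Sd,\,d'^\top\tilde Sd'\}$. Hence the chosen pivot has modulus at least $1/(12\bar\tau)$.

Suppose that $m'\ge1$ of the updates concern $X\in\{S,B\}$, with vectors $v_j,v_j'$. These updates perform Gaussian elimination on the matrix $(v_i'^\top Xv_j)_{i,j\le m'}$, so the product of the pivots is its determinant. By Hadamard's inequality in the $m'$th exterior power, the modulus of this determinant is at most the product of the $m'$ largest singular values of $V^{1/2}XV^{1/2}$. The arithmetic-geometric mean inequality and (4.7) give
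$$\frac1{12\bar\tau}\le\frac{3\Xi+9m\Delta}{m'}.$$
Adding the bounds for $S$ and $B$, we get $m\le72\bar\tau\Xi+m/2$. Thus $m=O(L^{13}\sqrt n)$, which proves the query bound.

Finally, by (4.5), the returned point has expected error at most $(2L+1)L^{-6}\mathcal E(x^0)$. Markov's inequality completes the proof. □

## 5. Analysis of the working sets

### 5.1. The random walk

**Lemma 5.1.** *Let $\Phi$ be one of the functions $p_ie^{\theta h_i}$, $(1-p_i)e^{-\theta h_i}$, where $\theta\in\{0,1,2\}$. A step $h\to h'$ of Algorithm 3.1 made with a correct estimate satisfies*
$$\mathbb E\,\Phi(h')\le(1+C_0\delta^3)\Phi(h),$$
*where the absolute constant $C_0$ does not depend on $C_1$. If $\theta=1$ and $i$ is moving, the factor can be replaced by $1-\delta^2/4$. Moreover, any step at most doubles $\|P(h)e_i\|$ and $\|(I-P(h))e_i\|$.*

Proof. Let $\zeta\in\mathbb C^n$ with $\|\zeta\|_\infty\le\frac18$. Put $Y=\operatorname{diag}(e^{-\zeta_j})$, $\Theta=Y^2-I$ and $P=P(h)$. Then $\|\Theta\|<0.3$ and
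$$P(h+\zeta)=Y(I+P\Theta)^{-1}PY=YP^{1/2}(I+P^{1/2}\Theta P^{1/2})^{-1}P^{1/2}Y.$$
The first form gives $\|P(h+\zeta)e_i\|\le2\|Pe_i\|$, and the second gives $|p_i(h+\zeta)|\le2p_i(h)$. Replacing $(Q,h)$ by $(Q^{-1},-h)$ gives the same bounds for $I-P$. This proves the last assertion, and shows that $|\Phi(h+\zeta)|\le3\Phi(h)$. By Cauchy's estimate,
$$|\nabla^k\Phi(h)[v,\dots,v]|\le3\cdot8^kk!\,\Phi(h)\qquad(\|v\|_\infty\le1).\tag{5.1}$$

Now put
$$Z(h)=e^{-\sum_jh_j}\det(I+Q_h)=\sum_F\det(Q_{FF})\,e^{h^\top\sigma(F)}.$$
By Cramer's rule, $Zp_i$ is the part of this sum with $i\notin F$. Hence $\partial_jZ=m_jZ$ and $\partial_j^2Z=Z$. Likewise $\partial_j^2(Z\Phi)=Z\Phi$, except that this derivative vanishes when $\theta=1$ and $j=i$. It follows that
$$\partial_j^2\Phi+2m_j\partial_j\Phi=\begin{cases}-\Phi&\text{if }\theta=1,\ j=i,\\0&\text{otherwise.}\end{cases}\tag{5.2}$$
By (5.1) and (5.2), $\sum_j|\partial_j\Phi|\le24\Phi$ and $\sum_j|\partial_j^2\Phi|\le49\Phi$.

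Write $h'=h+\delta v$. The moving components of $v$ are independent, with means $\delta\tilde m_j$ and variances $1-\delta^2\tilde m_j^2$. Taylor's formula, (3.1) and the preceding bounds give
$$\mathbb E\,\Phi(h')=\Phi+\frac{\delta^2}2\sum_{j\text{ moving}}\big(\partial_j^2\Phi+2m_j\partial_j\Phi\big)+O(\delta^3\Phi).$$
Here the mixed second derivatives contribute only $O(\delta^4\Phi)$, by (5.1) applied to $\mathbb Ev/\delta$. The claims follow from (5.2). □

We fix $C_1$ so large that $(1+C_0\delta^3)^{2k_0}\le2$. A run of Algorithm 3.1 is *regular* if all its estimates are correct and, for every $i$, $|h_i^{k_0}|=H$ and $|h_i^{2k_0}|=2L$. For an event $\mathcal A$ we write $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$.

**Lemma 5.2.** *Let $Q$ be $L$-bounded.*

*(a) The probability that all estimates are correct but the run is not regular is at most $2e^{-2L}$.*

*(b) A regular run satisfies (3.2), and $\mathbb E[\omega_i;\text{regular}]=O(L^3)$ for every $i$.*

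*(c) Let $F'=\{i:h_i^{k_0}>0\}$, and let $\nu_i^k$ be the norms (2.4) for $Q_{h^k}$ and $F'$. For $k\ge k_0$, let $\mathcal A_k$ be the event that the estimates before step $k$ are correct and all $|h_j^{k_0}|=H$. Then $\mathbb E[\nu_i^k;\mathcal A_k]\le2e^{-H}$.*

Proof. We apply Lemma 5.1 repeatedly, discarding a run from the expectation as soon as it uses an incorrect estimate.

(a) The function $p_ie^{h_i}+(1-p_i)e^{-h_i}$ takes values in $[e^{-2L},e^{2L}]$. Its expectation contracts by $1-\delta^2/4$ while $i$ moves. Thus $i$ fails to stop during a given half of the run with probability at most $e^{4L-k_0\delta^2/4}=e^{-3L}$. Sum over the indices and the two halves.

(b) Put $\Phi_i=p_ie^{2h_i}+(1-p_i)e^{-2h_i}$. Since $\Phi_i(0)=1$, its restricted expectation is at most $2$ at every step. By (2.4) and (3.1), the $k$th summand in $\omega_i$ is at most $8\Phi_i(h^k)+1$. This bounds the expectation of $\omega_i$.

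Let $M$ be the tableau of $Q$ for the returned set $F$. Let $T_k$ and $K_k$ be the matrices in (2.2) and (2.3) for this same $F$ and for $Q_{h^k}$. Put
$$X_k=(M^{-1}+T_k)^{-1}=T_k^{-1/2}K_kT_k^{-1/2}.$$
By (2.4), the squared norms of row $i$ of $X_kT_k^{1/2}$ and of column $i$ of $T_k^{1/2}X_k$ are at most the $k$th summand in $\omega_i$.

We have $\|X_0\|\le1$. The resolvent identity gives
$$X_{k+1}-X_k=(X_{k+1}T_{k+1}^{1/2})\,\Theta_k\,(T_k^{1/2}X_k),\qquad \|\Theta_k\|\le2\sinh\delta\le1.$$
At the last step $T_{2k_0}=tI$ with $t=e^{-4L}$. Writing $X=X_{2k_0}$, we have
$$M-X=(t^{1/2}X)(I+tM)(t^{1/2}X),\qquad \|I+tM\|\le2.$$

For any matrices $Y,\Theta,Y'$, the bound of the nuclear norm by a product of Frobenius norms yields
$$\|V^{1/2}Y\Theta Y'V^{1/2}\|_*\le\tfrac12\|\Theta\|\sum_iV_{ii}\big(\|Y^\top e_i\|^2+\|Y'e_i\|^2\big).$$
Apply this to $X_0=I\,X_0\,I$ and to each of the differences above. Their sum is $M$, and (3.2) follows.

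(c) Let $\hat p_i=p_i$ for $i\in F'$ and $\hat p_i=1-p_i$ otherwise. If $|h_i^{k_0}|=H$, then $\hat p_i(h^{k_0})\le e^{-2H}\Phi_i(h^{k_0})$. Use Lemma 5.1 with $\theta=0$ from step $k_0$ on. This gives $\mathbb E[\hat p_i(h^k);\mathcal A_k]\le4e^{-2H}$, and $(\nu_i^k)^2\le\hat p_i(h^k)$ by (2.4). □

### 5.2. Solution of the resolvent problems

We use the matrix Bernstein inequality [21, Theorem 1.6]. Let $Y_i$ be independent $n\times n$ matrices with mean zero and norm at most $\rho$. If $\|\sum\mathbb EY_iY_i^\top\|$ and $\|\sum\mathbb EY_i^\top Y_i\|$ are at most $s^2$, then
$$\Pr\Big(\big\|\textstyle\sum_iY_i\big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{s^2+\rho t/3}\Big).$$

**Lemma 5.3.** *Let $Q$ be $L$-bounded, let $F$ be given, and let numbers $\tilde\nu_i\ge\max\{\nu_i,e^{-L}\}$ be known. Put each $i$ in a set $N$ independently with probability $q_i=\min\{1,60L\tilde\nu_i\}$. Except with probability $2e^{-2L}$, every resolvent problem for $Q$ then reduces to $O(L)$ queries and $O(L)$ resolvent problems of order $|N|$ with parameter $O(L)$.*

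Proof. Let $W=\operatorname{diag}(1_{i\in N}/q_i)$. By (2.3), $K=Y_1Y_2^\top$, where
$$Y_2=|P-E_A|^{1/2},\qquad Y_1=\operatorname{diag}(\sigma)\operatorname{sgn}(P-E_A)Y_2.$$
Both factors are invertible and have norm at most $1$. Their $i$th rows have squared norm $|P-E_A|_{ii}\le\nu_i$.

The matrix $X=Y_2^\top(W-I)Y_1$ is a sum of independent centered rank-one matrices, and the terms with $q_i=1$ vanish. Bernstein's inequality with $\rho=s^2=1/(60L)$ shows that $\|X\|\le\frac13$, except with probability $2e^{-2L}$. In that case
$$K_W:=(M^{-1}+W)^{-1}=Y_1(I+X)^{-1}Y_2^\top,\qquad \big\|(K_W(W-I))^j\big\|\le3e^L2^{-j}.$$

The iteration $y\mapsto K_W(v+(W-I)y)$ has the fixed point $Kv$. Start it at $0$, and apply $K_W$ with an error of at most $e^{-5L}$ times the norm of its argument. By induction the iterates have norm at most $5e^L\|v\|$, and the accumulated error is at most $36e^{-2L}\|v\|$. Thus $4L$ steps give $Kv$ to within $e^{-L}\|v\|$, and (2.3) gives $Pv$ to the same accuracy.

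It remains to apply $K_W=M(I+WM)^{-1}$. In the system $(I+WM)z=v'$ we have $z_i=v_i'$ outside $N$. After one query and a diagonal scaling, the other equations have the matrix
$$I+W_{NN}^{1/2}M_{NN}W_{NN}^{1/2}.$$
By Section 2, this is a resolvent problem of order $|N|$. The norms of $M$ and $W$ are $e^{O(L)}$, so a parameter $O(L)$ covers both its spectrum and the required accuracy. □

**Theorem 5.4.** *Under Assumption 2, a resolvent problem of order $n$ with parameter $L$ can be solved with at most $L^{70}\sqrt n$ queries and failure probability at most $e^{-L}$.*

Proof. We use induction on $n$, for all admissible $L$ at once. If $n\le L^{140}$, read $Q$ with $n$ queries.

Otherwise, for $j=2L,2L-1,\dots,0$, we construct sets $F_j$ with
$$\|M_{F_j}(2^{-j}Q)\|_*\le L^6n.\tag{5.3}$$
For $j=2L$ the empty set will do, since $\|2^{-2L}Q\|\le1$. Given $F_{j+1}$, obtain $F_j$ from Algorithm 3.1 for $2^{-j}Q$, with parameter $3L$ and $H=\lceil27\log L\rceil$. Its resolvent problems are solved in two ways.

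*Steps $k\le k_0$.* Here $\|h^k\|_\infty\le H$. By (2.2), the tableau of $(2^{-j}Q)_{h^k}$ for $F_{j+1}$ has nuclear norm at most $2e^{2H}L^6n=O(L^{60}n)$. Lemma 2.1 solves each problem with $O(L^{61}\sqrt n)$ queries.

*Steps $k>k_0$.* Use Lemma 5.3 with parameter $18L$ and the set $F'$ of Lemma 5.2(c). Take $\tilde\nu_i=2\nu_i^{+,k-1}$ on $F'$ and $\tilde\nu_i=2\nu_i^{-,k-1}$ elsewhere. These are admissible by Lemma 5.1 and (3.1). Draw one set $N$ for the step, and abandon the attempt if $|N|>nL^{-20}$. Otherwise solve the smaller problems by induction.

By Lemma 5.2(c), the expectation of $|N|$ over runs with no earlier failure is $O(L(ne^{-H}+1))=O(nL^{-26})$. Each of the $O(L^4)$ sets $N$ is therefore too large with probability $O(L^{-6})$. By Lemma 5.2(b), a regular run violates (5.3) with probability $O(L^{-3})$. All other failures together have probability $L^{O(1)}e^{-L}$. Hence an attempt reaches $F_0$ with (5.3) with probability at least $\frac12$.

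Now apply Lemma 2.1 with $F_0$ and check the residual. Making at most $2L$ independent attempts reduces the failure probability to $e^{-L}$.

In all there are $O(L)$ attempts, $O(L)$ values of $j$, $O(L^3)$ steps and $O(L^3)$ problems per step. The number of queries is thus at most
$$O(L^8)\,L^{61}\sqrt n+O(L^9)\,(CL)^{70}\sqrt{nL^{-20}}=O(L^{69}\sqrt n),$$
where $C$ is an absolute constant. This is at most $L^{70}\sqrt n$ for large $L$. □

By diagonal scaling, Theorem 5.4 applies to $Q+D$ for any positive diagonal $D$ such that $D^{-1/2}QD^{-1/2}$ is $L$-bounded. In Algorithm 3.2 we use it for all estimates, and we take $H=1$.

## 6. The number of Newton systems

**Theorem 6.1.** *Suppose that Assumptions 1 and 2 hold and $\varepsilon\in(0,1)$. Algorithm 3.3 terminates with probability one and returns $x\in\Omega$ with $\|x-\bar x\|\le\varepsilon$. The expected number of queries is at most*
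$$C\sqrt n\,\log^C(4n\kappa/\varepsilon),$$
*where $C$ is an absolute constant.*

Proof. The starting point is centered because $\|c\|_\infty\le2\kappa n$, and Step 3 checks all later points. By Lemma 4.1, any returned point is accurate. It remains to show that an attempt succeeds within its budget with probability at least $\frac12$.

An attempt has $O(\ell)$ outer iterations. Suppose that those made so far solved (3.7) to within $e^{-L}$. By Lemma 4.1, each multiplied $r_i$ by at least $a/2$. Hence $r_i\ge e^{-O(\ell)}$ and $|\log\mu|=O(\ell)$, with constants independent of $C_2$. For large $C_2$, the matrix $RQR/\mu$ is therefore $L$-bounded. Assumption 3 holds by Lemma 4.1.

Consider one round for the current system. Its starting point and the solution of the system are fixed before its working set is drawn. By Lemma 5.2, Theorem 5.4 and Markov's inequality, (3.2) and (4.4) hold except with probability $O(L^{-4})$. Lemma 4.3 then shows that, except with probability $O(L^{-4})$, the round halves $\mathcal E$ and costs $L^{O(1)}\sqrt n$ queries.

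Let $\xi^*$ solve (3.7). After $11L$ successful rounds, $\mathcal E(\xi)\le Ln2^{-11L}\le e^{-5L}$. By (3.4) with $F=\emptyset$, we have $\sum_iD_\phi(\xi_i^*,\xi_i)\le L^2e^{-5L}$. Inequality (2.5) first gives $\max\{\chi(\xi_i)^2,\chi(\xi_i^*)^2\}\le8Ln$, and then
$$\|\xi-\xi^*\|^2\le16L^3ne^{-5L}\le e^{-2L}.$$

Within distance $a/2$ of $\xi^*$, the function $\sum_i\varrho_i(x+R\xi,\mu/2)$ has Lipsch's constant $e^{O(\ell)}$, again independently of $C_2$. For large $C_2$, Lemma 4.1 therefore shows that the test in Step 3 is passed.

An attempt contains $O(L^2)$ rounds. It thus succeeds with probability $1-O(L^{-2})$, using $L^{O(1)}\sqrt n$ queries. Choosing $C_3$ large completes the proof. □

We next turn to accurate identification in the sense of [6], [20]. Put
$$\varsigma=\min\{1-|\bar x_i|:\ |\bar x_i|<1\},$$
with $\varsigma=1$ if all variables are active. This number does not involve the multipliers, which may vanish at active bounds.

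**Corollary 6.2.** *Under Assumptions 1 and 2, the solution $\bar x$ and its active set can be found exactly with $\sqrt n\log^{O(1)}(4n\kappa/\varsigma)$ queries in expectation. Neither strict complementarity nor knowledge of $\varsigma$ is needed.*

Proof. Apply Theorem 6.1 with $\varepsilon=2^{-2^j}$ for $j=1,2,\dots$. Fix each variable with $1-|x_i|\le\varepsilon$ at its nearer bound, solve the reduced Newton system, and stop if the KKT conditions hold. Once $\varepsilon<\varsigma/2$, the fixed variables are exactly the active ones and the reduced system gives $\bar x$. Summing the costs gives the bound. □

The question of extending active set strategies to support vector machines is raised in [20]. With a positive definite kernel matrix, the dual training problem takes the following form after an affine change of variables.

**Corollary 6.3.** *Let Assumptions 1 and 2 hold, and add to (1.1) the constraint $y^\top x=b_0$, where $y\in\{-1,1\}^n$ and $|b_0|\le n$. For $\varepsilon\in(0,1)$, a point of $\Omega$ within $\varepsilon$ of the solution can be found with*
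$$\sqrt n\log^{O(1)}\big(4n(\kappa+\|c\|_\infty)/\varepsilon\big)$$
*queries in expectation.*

Proof. Here $c$ is the original, untruncated vector. Let $x(\lambda)$ minimize $f(x)+\lambda y^\top x$ on $\Omega$. Strong convexity gives
$$\|x(\lambda)-x(\lambda')\|^2\le-(\lambda-\lambda')\,y^\top(x(\lambda)-x(\lambda')).\tag{6.1}$$
Thus $y^\top x(\lambda)$ is nonincreasing and $n$-Lipschitz. For $\bar\lambda=\|c\|_\infty+2\kappa n$ we have $x(\pm\bar\lambda)=\mp y$. Hence the solution is $x(\lambda^*)$ for some $|\lambda^*|\le\bar\lambda$.

Bisect this interval, computing approximations $\tilde x$ of $x(\lambda)$ to accuracy $\eta=\varepsilon^2/(24\bar\lambda\sqrt n)$ by Theorem 6.1. Stop when $|y^\top\tilde x-b_0|\le2\sqrt n\eta$. Until then the computed signs are correct, and the test is met once the interval has length at most $\eta/\sqrt n$. At termination, (6.1) gives $\|x(\lambda)-x(\lambda^*)\|^2\le6\bar\lambda\sqrt n\eta=\varepsilon^2/4$. □

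## 7. Conclusions

For strictly convex bound constrained quadratic programs, reduced Newton systems attain the $\sqrt n$ bound of path-following methods, up to powers of logarithms. The main tool is a random working set whose tableau satisfies (3.2) with weights of small expectation.

The result is asymptotic and concerns access to the Hessian. The powers of the logarithm are very large, and we report no numerical tests. The auxiliary equations (3.5) are explicit and monotone, with Jacobians that are diagonal plus rank $\tilde O(\sqrt n)$, but we have not analysed their inexact solution. We also do not prove that the exponent $1/2$ is optimal. A matching lower bound, and a practical rule for choosing working sets that satisfy (3.2), remain open.
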